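# Exact minimax error in heterogeneous block models: Beyond exponential rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-cluster recovery in the Heterogeneous Stochastic Block Model, where in-cluster edge probabilities are only known to be at least $p$ and cross-cluster probabilities at most $q$. For graphs of large, subpolynomial degree, we determine the limiting minimax misclassification error at every fixed signal-to-noise ratio. It equals the Bayes error of the standard block model, and a polynomial-time algorithm comes arbitrarily close to it. Thus the standard model is asymptotically least favorable, and arbitrary heterogeneity costs nothing in accuracy. Earlier results for this model identified the error exponent as the signal-to-noise ratio tends to infinity. The proof combines a monotonicity property of normalized message passing with a dichotomy for semidefinite programs. A validation step then picks an accurate estimate from a list without access to any true label.

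## 1 Introduction

We consider $n$ nodes with hidden labels $\sigma\in\{\pm1\}^n$ and a random graph with independent edges. Nodes with equal labels are joined with probability *at least* $p$, and nodes with different labels with probability *at most* $q$. Nothing else is known about the edge probabilities. This is the Heterogeneous Stochastic Block Model (SBM), and the standard SBM is the case of equality. The relevant parameters are
$$d=\frac{n(p+q)}2,\qquad \lambda=\frac{n(p-q)}{2\sqrt d},$$
where $\lambda=1$ is the Kesten–Stigum threshold.

Fei and Chen [FC19] studied how the clustering error depends on the signal-to-noise ratio between weak and exact recovery. They proved that a semidefinite program (SDP) misclassifies a fraction $\exp(-\lambda^2/C)$ of the nodes once $\lambda$ exceeds a large constant, even under heterogeneity. The optimal rate is known to be
$$\exp\big[-(1+o(1))\lambda^2/2\big]\qquad\text{as }\lambda\to\infty;\tag{1}$$
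see [ZZ16, FC20, LM22]. This does not determine the error at any fixed $\lambda$. In the standard SBM the exact error is attained by belief propagation, an algorithm tuned to that one distribution. Fei and Chen raised the possibility of a tradeoff between such optimality and robustness.

We show that at large degree there is no tradeoff in their model. For $Z\sim N(0,1)$ with distribution function $\Phi$, define
$$\psi(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma Z),\qquad \gamma(\lambda)=\max\{\gamma\ge0:\gamma=\lambda^2\psi(\gamma)\},\qquad r(\lambda)=\Phi\big(-\sqrt{\gamma(\lambda)}\big).$$
The number $r(\lambda)$ is the large-degree Bayes error of the standard SBM. We prove that, for every fixed $\lambda$,
$$\inf_{\widehat\sigma}\ \sup_{\text{heterogeneous SBMs}}\ \mathbb E\,\mathrm{err}(\widehat\sigma,\sigma)\ \longrightarrow\ r(\lambda),\tag{2}$$
and that error $r(\lambda)+\varepsilon$ is achievable in polynomial time.

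Each change to the probabilities looks helpful, but the statistician does not know which changes were made. They can plant a strong partition unrelated to $\sigma$. They can create many small dense groups, each contributing an outlying eigenvalue. They can also create influential nodes whose degrees look normal, because added and deleted edges cancel. The upper bound in (2) covers all of these cases.

### 1.1 Technical highlights

Call a vector $x$ *positive* if $\sigma_ux_u\ge0$ for all $u$. The centered expected adjacency matrix preserves positivity, and the proof is built on this fact.

**Monotone message passing.** Suppose every node sees a Gaussian field of signal strength at least $s$. After one normalized message-passing step, every node sees strength at least $\lambda\sqrt{\psi(s^2)}$. This is the recursion of the standard SBM, now as an inequality. It needs a seed whose expected field is positive at almost every node. Mere correlation with $\sigma$ does not provide this.

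**A dichotomy that produces the seed.** We solve an SDP with a Frobenius-norm penalty. If its value vanishes as the penalty grows, its leading eigenvectors generate the outlying spectrum, and the seed is found there. Otherwise, its solution identifies a small set of node pairs carrying a lot of signal. Two further SDPs then label a positive fraction of the nodes almost perfectly.

**Validation without labels.** These steps give a list of constant size. By undoing the Gaussian noise in a held-out field, we turn each candidate seed into a vector with mean in $[-1,1]^n$. The truth maximizes the expected objective over this cube. The best-scoring vector is therefore a nearly unbiased proxy for $\pm\sigma$, and we use it to rank the list.

**Regularization.** Nodes with very strong signal are labeled by an SDP, and the edges among them are replaced by synthetic ones. This reduces arbitrary heterogeneity to bounded heterogeneity.

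### 1.2 Related work

Zhang and Zhou [ZZ16] obtained (1) over a heterogeneous parameter space. The SDP analysis of Guédon and Vershynin [GV16] was sharpened in [FC19] and made exponent-optimal in [FC20]. Liu and Moitra [LM22] reach the same exponent under node corruptions. Spectral methods for exact recovery under heterogeneity are studied in [B+24]. For the standard SBM, optimal accuracy is treated in [MNS16, YP23], and the large-degree limit in [DAM17, MX16]. Our lower bound is a short deduction from [MX16]; the contribution here is the upper bound.

Several tools are borrowed. State evolution is due to [Bol14, BM11], and its spectral initialization was analyzed in [MV21]. The comparison with Gaussian noise follows [Cha05, MS16]. Dichotomies on the number of large eigenvalues go back to [ABS10], and validation on held-out edges appears in [HS17]. We also use Fourier deconvolution [SC90], Marton's coupling [Mar86], and ultraproducts [ES12].

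### 1.3 Notations

Products and functions of vectors are taken coordinatewise. We write $\|x\|$ for the Euclidean norm and $[x]_B$ for $x$ clipped to $[-B,B]$. A sequence of vectors is *bounded* if its entries are uniformly bounded. We write $x\approx y$ if $\|x-y\|_1=o(n)$. For random quantities, $o(\cdot)$ is meant in probability, and "w.h.p." means with probability $1-o(1)$.

For a matrix $M$, we use $|M|$ and $\|M\|_1$ for the entrywise absolute value and $\ell_1$ norm, and $\circ$ for the entrywise product. The matrix $M_\Gamma$ keeps only the entries in the set $\Gamma$. Let $J$ be the all-one matrix with its diagonal set to zero, and let
$$\mathcal X=\{X\succeq0:X_{uu}=1\ \forall u\},\qquad \mathcal X_{\le}=\{X\succeq0:X_{uu}\le1\ \forall u\}.$$
Finally, $\|M\|_G=\sup|\sum_{u,v}M_{uv}\langle a_u,b_v\rangle|$, over vectors in the unit ball of a Hilbert space. Grothendieck's inequality gives $\|M\|_G\le2\max_{x,y\in\{\pm1\}^n}x^\top My$.

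## 2 Problem setup

### 2.1 The Heterogeneous Stochastic Block Model

**Model 1.** Let $\Theta_n$ be the set of pairs $(\sigma,P)$, with $P$ a symmetric matrix of probabilities with zero diagonal, such that for $u\ne v$
$$P_{uv}\ge p\ \text{ if }\sigma_u=\sigma_v,\qquad P_{uv}\le q\ \text{ if }\sigma_u\ne\sigma_v.$$
We know $p$ and $q$, and we observe an adjacency matrix $A$ with independent entries $A_{uv}\sim\mathrm{Bern}(P_{uv})$ for $u<v$.

The cluster sizes are unrestricted. The loss $\mathrm{err}(\widehat\sigma,\sigma)=\frac12(1-|\langle\widehat\sigma,\sigma\rangle|/n)$ is the misclassified fraction up to a global sign. Put $\bar p=(p+q)/2$. We work in the regime
$$d=n\bar p\to\infty,\qquad d=n^{o(1)},\qquad \lambda_n:=\frac{n(p-q)}{2\sqrt d}\to\lambda\in(0,\infty).\tag{3}$$

We use standard facts about $\psi$ [DAM17]. It is increasing, strictly concave and bounded by $1$, with $\psi(0)=0$ and $\psi'(0)=1$. It also satisfies $\psi(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma Z)$. Hence $r$ is continuous. For $\lambda>1$, the iteration $\gamma\mapsto\lambda^2\psi(\gamma)$ converges to $\gamma(\lambda)$ from any positive start, and grows geometrically while it is small.

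Our core algorithm works on the following class.

**Definition 1.** Consider a graph with independent edges of probabilities $P$, labels $\sigma$, and a reference density $\bar p=d/n$. It is *$(\lambda,K,\xi)$-regular* if $1/\xi\le d\le n^\xi$ and $\bar M=(P-\bar pJ)/\sqrt d$ satisfies

- (R1) $\sum_{u\ne v}(\lambda/n-\sigma_u\sigma_v\bar M_{uv})_+\le\xi n$;
- (R2) $x^\top|\bar M|y\le K\|x\|\|y\|+\xi n$ for all $x,y\in[0,1]^n$.

### 2.2 A semidefinite subroutine

The subroutine $\mathrm{Rigid}(Y,H,\zeta,t)$ takes symmetric matrices $Y,H$ and numbers $\zeta,t>0$.

1. Let $X'$ maximize $\langle Y\circ H,X\rangle$ over $\mathcal X$, and set $\Lambda_u=\sum_vY_{uv}H_{uv}X'_{uv}$.
2. Set $U=\{u:\Lambda_u\ge t\}$ and $\omega_u=\min\{1,(2\Lambda_u/t-1)_+\}$.
3. Let $X''$ maximize $\sum_{u,v}\omega_u\omega_vY_{uv}X_{uv}$ over all $X\in\mathcal X$ with $\langle Y\circ H,X\rangle\ge\langle Y\circ H,X'\rangle-2\zeta n$.

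It returns the scores $\Lambda$, which do not depend on $t$, together with $U$ and $X''_{U\times U}$. As usual, we treat convex programs and eigendecompositions as exactly solvable.

### 2.3 The algorithm for regular graphs

**Algorithm 1** has parameters $\delta\in(0,1/5]$ and $m\in\mathbb N$.

*Step 1 (splitting).* Assign each edge independently to one of five folds $A^1,\dots,A^5$, with probabilities $1-4\delta,\delta,\delta,\delta,\delta$. Orient each edge of folds 3 and 4 at random, so that $A^3$ and $A^4$ are directed. With $\delta_1=1-4\delta$, $\delta_2=\delta_5=\delta$ and $\delta_3=\delta_4=\delta/2$, put
$$Y^i=\frac{\sqrt{\delta_1}}{\delta_i\sqrt d}\,(A^i-\delta_i\bar pJ),\qquad \tau_i=\sqrt{\delta_1/\delta_i}.$$

*Step 2 (generators).* For $\varsigma\in\{\pm1\}$ and $\beta\in\mathbb N$, let
$$X^{\varsigma,\beta}=\arg\max_{X\in\mathcal X_\le}\ \varsigma\langle Y^1,X\rangle-2\operatorname{Tr}X-\frac\beta n\|X\|_F^2.\tag{4}$$
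For $k\in\mathbb N$, let $X^{\varsigma,\beta,k}$ be the matrix returned by $\mathrm{Rigid}(Y^2,X^{\varsigma,\beta}\circ X^{\varsigma,\beta},\beta^{-1/4},1/k)$. A *generator* is a vector $Xv_i/\sqrt n\in[-1,1]^n$, where $X$ is one of these matrices and $v_i$ is a unit eigenvector for its $i$-th largest eigenvalue.

*Step 3 (expressions).* A *basic expression* is built from the generators and the all-one vector by finitely many rational linear combinations, products, and maps $x\mapsto[Y^1x]_B$ with $B\in\mathbb N$. An *expression* may also use the maps $x\mapsto[Y^3x]_B$. Each expression is a bounded vector. Fix an enumeration of the expressions and compute the first $m$, along with the finitely many generators they need.

*Step 4 (proxy labels).* Let $\mathcal F$ be the set of Fejér means of the square waves $t\mapsto\mathrm{sign}\sin(t/R)$, $R\in\mathbb N$. Each $f\in\mathcal F$ is a finite sum $f(t)=\sum_lc_l\sin(\theta_lt)$ with $|f|\le1$. Fix an enumeration of the pairs $(x,f)$ with $x$ a basic expression and $f\in\mathcal F$. For the first $m$ pairs, compute
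$$\pi(x,f)=\sum_lc_l\exp\Big(\frac{\theta_l^2\tau_4^2\|x\|^2}{2n}\Big)\sin(\theta_lY^4x).\tag{5}$$
Let $\widehat\pi$ be the one that maximizes $\pi^\top Y^5\pi$.

*Step 5 (output).* Among the first $m$ expressions $y$, choose one maximizing $|\langle\mathrm{sign}(y),\widehat\pi\rangle|$, and output $\mathrm{sign}(y)$.

### 2.4 Regularizing an arbitrary instance

**Algorithm 2** has parameters $\varepsilon\in(0,1/4)$ and $1\le t_1<\dots<t_{\ell+1}$, where $\ell=\lceil1/\varepsilon\rceil$.

1. Put each edge into a fold $A^0$ independently with probability $\varepsilon$. Set $Y^0=(A^0-\varepsilon\bar pJ)/(\varepsilon\sqrt d)$ and $\zeta=3\sqrt{2/\varepsilon}$.
2. Compute the scores $\Lambda$ of $\mathrm{Rigid}(Y^0,\mathbf 1\mathbf 1^\top,\zeta,\cdot)$. Choose $i\le\ell$ such that at most $\varepsilon n$ scores lie in $(t_i,t_{i+1})$. Let $U$ and $X''$ be the outputs for $t=t_{i+1}$, and let $V_0=\{u:\Lambda_u\le t_i\}$.
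3. Let $\Gamma=(V_0\cup U)^2\setminus U^2$. Find a diagonal matrix $D\succeq Y^0_\Gamma$ of minimum trace. Obtain $V$ from $V_0\cup U$ by deleting the $\lfloor\varepsilon n\rfloor$ nodes with the largest $D_{uu}$.
4. Output a graph $A'$ on $V$. On pairs in $\Gamma$ it equals $A-A^0$. Pairs inside $U$ are joined independently with probability $(1-\varepsilon)\big(\bar p+\frac{p-q}2X''_{uv}\big)$.

Our estimator runs Algorithm 1 on $A'$ with reference density $(1-\varepsilon)\bar p$, and labels the nodes outside $V$ arbitrarily.

## 3 Main results

### 3.1 The exact minimax error

**Theorem 1 (Achievability).** *For every $\lambda>1$ and $\eta>0$, the parameters above can be chosen, depending only on $\lambda$ and $\eta$, so that the resulting polynomial-time estimator satisfies, in the regime (3),*
$$\limsup_{n\to\infty}\ \sup_{(\sigma,P)\in\Theta_n}\mathbb E\,\mathrm{err}(\widehat\sigma,\sigma)\le r(\lambda)+\eta.$$

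**Theorem 2 (Minimax error).** *For every $\lambda>0$, in the regime (3),*
$$\lim_{n\to\infty}\ \inf_{\widehat\sigma}\ \sup_{(\sigma,P)\in\Theta_n}\mathbb E\,\mathrm{err}(\widehat\sigma,\sigma)=r(\lambda).$$

These are proved in Sections 4 and 5.

### 3.2 Consequences

- **Weak recovery.** The limiting minimax error is below $1/2$ exactly when $\lambda>1$.
- **Strong signal.** Since $1-\tanh h\le e^{-h}$, we have $1-\psi(\gamma)\le e^{-\gamma/2}$. Hence $r(\lambda)=(1+o(1))\Phi(-\lambda)$ as $\lambda\to\infty$. This gives the prefactor in (1) in the large-degree limit.
- **Large constant degree.** Theorem 1 holds along every sequence satisfying (3). For given $\lambda$ and $\eta$ there is therefore a $d_0$ such that the error is at most $r(\lambda)+2\eta$ whenever $\lambda_n=\lambda$ and $d_0\le d\le n^{1/d_0}$.

### 3.3 Comparison with existing results

The guarantees of [FC19, FC20, LM22] require $\lambda$ to be large, and match $r(\lambda)$ at best in the exponent. Hopkins et al. [H+26] recently attained near-optimal accuracy at every fixed degree when a small constant fraction of the edges is corrupted. Model 1 permits order $n^2$ changes, but only monotone ones, so the two settings are incomparable.

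Our theorems concern two clusters and large degree. We do not claim that the standard SBM is exactly least favorable at a fixed degree. As in [FC19], the probabilities are fixed before the graph is drawn. An adversary who sees the graph can move the recovery threshold at fixed degree [MPW16]. Finally, the list size $m$ comes from a compactness argument, so the algorithm solves a constant but non-explicit number of convex programs.

## 4 Proof of Theorem 1

The proof rests on four propositions. The first says that Rigid identifies nodes of large weighted signal and labels them almost perfectly.

**Proposition 1.** *Fix $\lambda,\tau,\zeta,t>0$. Let $Y=M+W+E$ be a sum of symmetric matrices, and let $H$ be symmetric with entries in $[0,1]$. Assume that:*

- *$\sigma_u\sigma_vM_{uv}\ge\lambda/n$ for all $u,v$, and $\max|M_{uv}|=o(1)$;*
- *$W$ is independent of $(M,H)$ and has zero diagonal, and its entries above the diagonal are independent, centered, uniformly $o(1)$, and of variance at most $\tau^2/n$;*
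- *$\|E\|_G=o(n)$, and $\|(W+E)\circ H\|_G\le\zeta n$ w.h.p.*

*Let $\rho_u=\sum_v|M_{uv}|H_{uv}$. Then, for a universal constant $C$, the output of $\mathrm{Rigid}(Y,H,\zeta,t)$ satisfies w.h.p.*
$$\|\Lambda-\rho\|_1\le5\zeta n,\qquad \sum_{u,v\in U}(1-\sigma_u\sigma_vX''_{uv})\le\frac{C\tau}{\lambda}\sqrt{\frac\zeta t}\;n^2.$$

The next two concern Algorithm 1 on a $(\lambda,K,\xi)$-regular graph. Put $\lambda_1=\sqrt{\delta_1}\lambda$ and $K_1=K+\lambda$, and define
$$M_{uv}=\sqrt{\delta_1}\,\sigma_u\sigma_v\max\{\sigma_u\sigma_v\bar M_{uv},\lambda/n\}.$$
As $\xi\to0$, this matrix satisfies, uniformly over $x,y\in[0,1]^n$,
$$\sigma_u\sigma_vM_{uv}\ge\lambda_1/n,\qquad\max|M_{uv}|=o(1),\qquad x^\top|M|y\le K_1\|x\|\|y\|+o(n).\tag{6}$$
In particular, $\|M\|_1\le(K_1+o(1))n$ and $\|M\|_F^2=o(n)$.

**Proposition 2.** *Fix $\lambda,K,\delta$ with $\lambda_1>1$, and fix $\eta>0$. There is an $m$ such that, on every $(\lambda,K,1/m)$-regular graph, both of the following hold with probability at least $1-\eta$:*

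- *(i) one of the first $m$ expressions $y$ has $\mathrm{err}(\mathrm{sign}(y),\sigma)\le r(\lambda_1)+\eta$;*
- *(ii) one of the first $m$ pairs $(x,f)$ has $\|f(Mx)-\sigma\|\le\eta\sqrt n$.*

**Proposition 3.** *Fix $m$ and let $\xi\to0$. On the event that (i) and (ii) hold, the error of Algorithm 1 is at most $r(\lambda_1)+(1+2K_1)\eta+o(1)$.*

The last proposition concerns Algorithm 2.

**Proposition 4.** *Assume Model 1 and (3), and let $\lambda'=(1-2\varepsilon)\lambda$. There is a constant $C_*=C_*(\lambda,\varepsilon)$ such that, for any fixed thresholds, the following holds w.h.p. over $A^0$. We have $|V|\ge(1-2\varepsilon)n$, and given $A^0$ the graph $A'$ is $(\lambda',C_*t_i,C_*/\sqrt{t_{i+1}})$-regular with reference density $(1-\varepsilon)\bar p$.*

These imply Theorem 1. Take $\varepsilon$ small enough that $\lambda'>1$. By Propositions 2 and 3 and the continuity of $r$, for each $K$ there are $\delta$, $m$ and $\xi(K)>0$ such that Algorithm 1 has expected error at most $r(\lambda')+\varepsilon$ on all $(\lambda',K,\xi(K))$-regular graphs.

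Set $t_1=1$, and choose $t_{i+1}>t_i$ with $C_*/\sqrt{t_{i+1}}\le\xi(C_*t_i)$. Run Algorithm 1 on $A'$ with the parameters for $K=C_*t_i$. By Proposition 4, the total expected error is at most $r(\lambda')+3\varepsilon+o(1)$. For small $\varepsilon$ this is below $r(\lambda)+\eta$. ∎

### 4.1 Preliminaries

The following lemmas are proved in Appendix A.

**Lemma 1 (Noise).** *Let $W$ have zero diagonal and centered entries that are uniformly $o(1)$. Assume the pairs $(W_{uv},W_{vu})$, $u<v$, are independent.*

*(a) Suppose $\sum_{u,v}\operatorname{Var}W_{uv}\le\Sigma$ and $h\to\infty$. For any fixed set of at most $e^h$ pairs $x,y\in[-1,1]^n$, w.h.p. all of them satisfy $|x^\top Wy|\le C\sqrt{\Sigma h}+o(h)$. In particular, $\|W\|_G\le C\sqrt{\Sigma n}+o(n)$.*

*(b) Suppose $W$ is symmetric and $\operatorname{Var}W_{uv}\le\tau^2/n$. Then, uniformly over $X\in\mathcal X_\le$ and over vectors $a_u,b_u$ of bounded norm,*
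$$|\langle W,X\rangle|\le2\tau\operatorname{Tr}X+o(n),\qquad \Big|\sum_{u,v}W_{uv}\langle a_u,b_v\rangle\Big|\le2\tau\Big(\sum_u\|a_u\|^2\sum_v\|b_v\|^2\Big)^{1/2}+o(n).$$

**Lemma 2 (Nets).** *If $\|Q\|_F^2=o(n)$ and $B$ is fixed, then $\{Qx:x\in[-B,B]^n\}$ contains an $o(\sqrt n)$-net of size $e^{o(n)}$.*

**Lemma 3 (Folds).** *On $(\lambda,K,\xi)$-regular graphs with $\xi\to0$, we can write $Y^i=M+W^i+E^i$ with $\|E^i\|_G=o(n)$. Here $W^i$ is an Erdős–Rényi graph of density $\delta_i\bar p$, directed for $i=3,4$, centered and scaled like $Y^i$. It is independent of $(A^j,W^j)_{j<i}$.*

*Moreover, if $i\in\{3,4\}$ and $x$ is a bounded vector determined by the earlier folds, then*
$$Y^ix\approx Mx+\tau_i\frac{\|x\|}{\sqrt n}\,z\tag{7}$$
*for some $z\sim N(0,I_n)$ independent of $(A^j,W^j)_{j<i}$.*

**Lemma 4 (State evolution).** *In the setting of Lemma 3, let $W$ have the law of $W^1$. Let $y^0$ be bounded, have independent coordinates, and be independent of $W$. Fix $T$. For $1\le t\le T$, let $\mu^t\in\mathbb R^n$ and $F_t:\mathbb R\to\mathbb R$ be deterministic, with $F_t,F_t',F_t''$ bounded uniformly in $n$. For $z\sim N(0,I_n)$, set $b_0=0$ and*
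$$\nu_1^2=\tfrac1n\mathbb E\|y^0\|^2,\qquad \nu_{t+1}^2=\tfrac1n\mathbb E\|F_t(\mu^t+\nu_tz)\|^2,\qquad b_t=\tfrac1n\sum_u\mathbb EF_t'(\mu_u^t+\nu_tz_u).$$
*There are random vectors $z^1,\dots,z^{T+1}$ such that, with $y^t=F_t(\mu^t+z^t)$:*

- *(a) $z^{t+1}\approx Wy^t-b_ty^{t-1}$ for $0\le t\le T$;*
- *(b) the law of $(z_u^t,z_v^t)$ is within Lévy–Prokhorov distance $o(1)$ of $N(0,\nu_t^2I_2)$, uniformly in $u\ne v$;*
- *(c) $My^0\approx M\,\mathbb Ey^0$, and $My^t\approx M\,\mathbb EF_t(\mu^t+\nu_tz)$ for $t\ge1$.*

**Lemma 5 (Decoupling).** *Let $\Xi$ be a random variable taking $e^{o(n)}$ values. From $(\Xi,W^1)$ and fresh randomness one can construct a copy $W'$ of $W^1$ that is independent of $\Xi$ and satisfies $\|W^1-W'\|_1=o(n)$.*

### 4.2 Proof of Proposition 1

Let $N=|M|\circ H$, and define $\mathcal D(X)=\sum_{u,v}N_{uv}(1-\sigma_u\sigma_vX_{uv})$. For $X\in\mathcal X$ each term is nonnegative, and
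$$\big|\langle Y\circ H,\sigma\sigma^\top-X\rangle-\mathcal D(X)\big|\le2\zeta n.$$
Hence $\sigma\sigma^\top$ is feasible for the second program, and every feasible $X$ has $\mathcal D(X)\le4\zeta n$. The first claim follows from
$$\|\Lambda-\rho\|_1\le\mathcal D(X')+\|(W+E)\circ H\|_G.$$

For the second claim, let $\omega_u^*=\min\{1,(2\rho_u/t-1)_+\}$. Then $\|\omega-\omega^*\|^2\le10\zeta n/t$. Define $Q_{uv}=\omega_u^*\sigma_u\sigma_vN_{uv}/\rho_u$, with zero rows where $\omega_u^*=0$. The rows of $Q$ have $\ell_1$ norm at most $1$, and its entries are $o(1)$. So $\|Q\|_F^2=o(n)$. Also, $Q$ is independent of $W$.

Write a feasible $X$ as the Gram matrix of unit vectors $a_u$. By Jensen's inequality,
$$\sum_u\Big\|\omega_u^*a_u-\sum_vQ_{uv}a_v\Big\|^2\le\sum_{u:\rho_u\ge t/2}\sum_v\frac{N_{uv}}{\rho_u}\|\sigma_ua_u-\sigma_va_v\|^2\le\frac{4\mathcal D(X)}t.$$
Lemma 1(b) therefore gives, uniformly over feasible $X$,
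$$\Big|\sum_{u,v}\omega_u\omega_vW_{uv}X_{uv}\Big|\le\|Q^\top WQ\|_G+C\tau n\sqrt{\zeta/t}+o(n).$$
The first term on the right is $o(n)$. To see this, bound it by $2\max_{x,y\in\{\pm1\}^n}(Qx)^\top W(Qy)$. Then apply Lemma 1(a) on the net of Lemma 2, and Lemma 1(b) to the approximation error.

Comparing $X''$ with $\sigma\sigma^\top$ now yields
$$0\ge\sum_{u,v}\omega_u\omega_vY_{uv}(\sigma_u\sigma_v-X''_{uv})\ge\frac\lambda n\sum_{u,v}\omega_u\omega_v(1-\sigma_u\sigma_vX''_{uv})-C\tau n\sqrt{\zeta/t}-o(n).$$
Since $\omega=1$ on $U$, the proposition follows. ∎

### 4.3 Proof of Proposition 2

Suppose the proposition is false. Then for each $m$ there is a $(\lambda,K,1/m)$-regular graph on which (i) or (ii) fails with probability greater than $\eta$. We work along this sequence. It suffices to find a fixed expression and a fixed pair that succeed on failing outcomes for arbitrarily large $m$.

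#### 4.3.1 An idealized message-passing iteration

This iteration is used only in the analysis. Fix a basic expression $x$, a rational $s\in(0,1/2]$, and $T\in\mathbb N$.

By Lemma 2 there is a vector $\Xi$, determined by $x$ and taking $e^{o(n)}$ values, with $\|\Xi-Mx\|=o(\sqrt n)$. Take $z$ from (7) with $i=3$, and take $W'$ from Lemma 5. Then $\Xi$, $W'$ and $z$ are independent.

Condition on $\Xi$. Set $s_0=s/\tau_3$ and $\mu^0=\sigma\max\{\sigma\Xi,s\}/\tau_3$. Define recursively
$$\kappa_t=\tfrac1n\mathbb E\|\tanh(s_t(\mu^t+z))\|^2,\qquad F_t(h)=\frac{\tanh(s_th)}{\sqrt{\kappa_t}},$$
$$\mu^{t+1}=M\,\mathbb EF_t(\mu^t+z),\qquad s_{t+1}=\lambda_1\sqrt{\psi(s_t^2)}.$$

**Fact 1.** *For all $t$ and $u$, we have $\sigma_u\mu_u^t\ge s_t$.*

*Proof.* This holds for $t=0$. Assume it holds for $t$, and let $\chi_u=\tanh(s_t(\sigma_u\mu_u^t+Z))$. Then $\mathbb E\chi_u\ge0$. The function $2\chi-\chi^2$ is increasing on $[-1,1]$, so
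$$2\mathbb E\chi_u-\mathbb E\chi_u^2\ge2\mathbb E\tanh(s_t^2+s_tZ)-\mathbb E\tanh^2(s_t^2+s_tZ)=\psi(s_t^2).$$
Averaging over $u$ gives
$$\frac1n\sum_u\mathbb E\chi_u\ge\frac{\psi(s_t^2)+\kappa_t}2\ge\sqrt{\psi(s_t^2)\kappa_t}.$$
By (6), $\sigma_u\mu_u^{t+1}=\sum_v|M_{uv}|\,\mathbb E\chi_v/\sqrt{\kappa_t}\ge\lambda_1\sqrt{\psi(s_t^2)}$. ∎

We have $s_t\le\lambda_1$ and $\kappa_t\ge\mathbb E\tanh^2(s_tZ)\ge c\min\{1,s_t^2\}$. So each $F_t$ is Lipschitz with a constant $L$ depending only on $\lambda_1$, and not on $s$.

Apply Lemma 4 to $W'$ with $h^0=\mu^0+z$ and $y^0=F_0(h^0)$. All the $\nu_t$ equal $1$. The vectors $h^t=\mu^t+z^t$ then satisfy
$$h^{t+1}\approx Y^1F_t(h^t)-b_tF_{t-1}(h^{t-1}),\qquad |b_t|\le L,\quad b_0=0.\tag{8}$$
By Fact 1, Lemma 4(b) and Chebyshev's inequality, for each rational $\theta$,
$$\tfrac1n\,\#\{u:\sigma_uh_u^T\le\theta\}\le\Phi(\theta-s_T)+o(1).\tag{9}$$

#### 4.3.2 Passing to a limit

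We will use the following countably many statements:

- Lemmas 1 and 3, and Proposition 1, for the matrices appearing in Step 2;
- the conclusions of Section 4.3.1, with $\|z\|^2/n\to1$, for each $(x,s,T)$;
- Lemma 4 for $W^1$ with $\mu^t=0$ and $F_t(h)=B\tanh(h/B)$, $B\in\mathbb N$, started at each vector obtained from $\sigma$ by repeatedly multiplying by $M$ and clipping at integer levels.

Each says that some error tends to zero in probability. By diagonalization, we can choose for each $m$ an outcome *in the failure event* so that all these errors tend to zero. From now on nothing is random.

Fix a free ultrafilter, and form the ultraproduct of the node sets with its Loeb probability measure. We need these standard properties [ES12]:

- A sequence of vectors has a measurable pointwise ultralimit.
- For a bounded sequence, the integral of the limit is the ultralimit of the averages.
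- Every bounded measurable function is almost everywhere the limit of a sequence with the same bound.
- If $x\approx y$, the two limits agree almost everywhere.

We use the same symbol for a sequence and its limit. For limit functions, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product.

Let $R$ be $M$, $W^1$ or $Y^1$. For bounded vectors we have $|y^\top Rx|\le c_R\|x\|\|y\|+o(n)$, with $c_R$ equal to $K_1$, $2$ and $K_1+2$ respectively. Taking $y=\mathrm{sign}(Rx)\mathbf 1_I$ for sets $I$ shows that $Rx$ is uniformly integrable. Taking $y=[Rx]_B$ shows that its limit has norm at most $c_R\|x\|_2$. So $R$ defines a self-adjoint operator on $L^2$ of norm at most $c_R$. Call these operators $M$, $W$ and $Y=M+W$. By (6),
$$\sigma x\ge0\quad\Longrightarrow\quad\sigma Mx\ge\lambda_1\langle\sigma,x\rangle.\tag{10}$$

Let $\mathcal B\subset\mathcal E$ be the closures in $L^2$ of the basic expressions and of all expressions. The expressions form an algebra of bounded functions, so each closure is the $L^2$ space of a sub-$\sigma$-algebra. Each is therefore closed under Lipschitz maps, and projecting onto it does not increase the sup norm. Both are invariant under $Y$, because $[Yx]_B\to Yx$ in $L^2$.

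#### 4.3.3 Existence of a positive seed

**Lemma 6.** *For every $\Delta>0$ there are $x\in\mathcal B$ with $\|x\|_2=1$ and a rational $s\in(0,1/2]$ such that*
$$\|(s-\sigma Mx)_+\|_2<s^\Delta.$$

*Proof.* Write $\mathrm{val}_\varsigma(X)=\varsigma\langle Y^1,X\rangle-2\operatorname{Tr}X$. Let $v_{\varsigma,\beta}$ be the ultralimit of $\mathrm{val}_\varsigma(X^{\varsigma,\beta})/n$. Since $0$ is feasible in (4), Lemma 1(b) gives
$$\frac\beta n\|X^{\varsigma,\beta}\|_F^2\le\mathrm{val}_\varsigma(X^{\varsigma,\beta})\le\varsigma\langle M,X^{\varsigma,\beta}\rangle+o(n)\le(K_1+o(1))n.\tag{11}$$

**Case 1: for some $\varsigma$ and some $\theta>0$, we have $v_{\varsigma,\beta}\ge\theta$ for all large $\beta$.**

Let $H=X^{\varsigma,\beta}\circ X^{\varsigma,\beta}$. By (11), $\|H\|_F^2\le(K_1+o(1))n^2/\beta$. As $H$ is independent of $W^2$, Lemma 1(a) gives
$$\|W^2\circ H\|_G\le C\tau_2n\sqrt{K_1/\beta}+o(n).$$
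Since $H\in\mathcal X_\le$, taking tensor products of vectors gives $\|E^2\circ H\|_G\le\|E^2\|_G$. So for large $\beta$, Proposition 1 applies with $\zeta=\beta^{-1/4}$.

By (11) and Cauchy–Schwarz, the vector $\rho$ of that proposition satisfies
$$\sum_u\rho_u\ge\frac{\langle M,X^{\varsigma,\beta}\rangle^2}{\|M\|_1}.$$
Also $\rho\le|M|\mathbf 1$, so $\rho$ is uniformly integrable. In the limit, $\int\rho\ge a:=\theta^2/K_1$ and $\|\rho\|_2\le K_1$. Hence $\{\rho\ge a/2\}$ has measure at least $a^2/(4K_1^2)$.

Fix $k$ with $1/k\le a/4$. By the first claim of Proposition 1, the set $U$ has measure $\alpha\ge a^2/(8K_1^2)$ for large $\beta$. By the second claim, $X^{\varsigma,\beta,k}$ is within Frobenius distance $O(\beta^{-1/16})n$ of $(\sigma\mathbf 1_U)(\sigma\mathbf 1_U)^\top$.

By the Davis–Kahan theorem, a multiple $x\in\mathcal B$ of its leading generator has $\|x\|_2=1$ and is within $O(\beta^{-1/16})$ of $x_*=\sigma\mathbf 1_U/\sqrt\alpha$. By (10), $\sigma Mx_*\ge\lambda_1\sqrt\alpha$, which is bounded below independently of $\beta$. Fix $s$ below this bound, and take $\beta$ large.

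**Case 2: $\liminf_\beta v_{\varsigma,\beta}=0$ for both signs $\varsigma$.**

We first show that $Y$ has norm at most $2$ on $\mathcal B^\perp$. Let $y\in\mathcal B^\perp$ with $|y|\le1$, and represent it by vectors in $[-1,1]^n$. First-order optimality in (4) gives
$$\mathrm{val}_\varsigma(yy^\top)\le\mathrm{val}_\varsigma(X^{\varsigma,\beta})+\frac{2\beta}n\,y^\top X^{\varsigma,\beta}y.$$
Expand $y^\top X^{\varsigma,\beta}y/n^2$ in eigenvectors. Each fixed term has limit zero, because $y$ is orthogonal to the corresponding generator. The terms after the $i$-th sum to at most $1/i$, because $\operatorname{Tr}X^{\varsigma,\beta}\le n$. Thus
$$\varsigma\langle y,Yy\rangle-2\|y\|_2^2\le v_{\varsigma,\beta}\qquad\text{for every }\beta.$$
Bounded functions are dense in $\mathcal B^\perp$, and $\mathcal B^\perp$ is invariant under $Y$. This proves the norm bound.

Define the Chebyshev polynomials $S_{-1}=0$, $S_0=1$ and $S_{j+1}(t)=tS_j(t)-S_{j-1}(t)$. They satisfy $|S_j|\le j+1$ on $[-2,2]$. We claim that
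$$MS_i(W)M^l\sigma=0\qquad(i\ge1,\ l\ge0).\tag{12}$$
To see this, use the instances of Lemma 4 listed in Section 4.3.2. Their functions $F_t$ are odd, so part (c) gives $My^i=0$ for $i\ge1$. As $B\to\infty$, part (b) shows that $b_t\to1$ and $\|y^t-z^t\|_2\to0$ for $t\ge1$. Part (a) then gives $y^i\to S_i(W)y^0$ in $L^2$. The allowed starting vectors $y^0$ approximate $M^l\sigma$, so (12) follows.

By induction on $j$, (12) and the Chebyshev recursion give
$$S_j(Y)\sigma=\sum_{i=0}^jS_i(W)M^{j-i}\sigma,\qquad MS_j(Y)\sigma=M^{j+1}\sigma.\tag{13}$$

Let $N_j=\|M^j\sigma\|_2$. By (10), $\sigma M^j\sigma\ge\lambda_1^j$. By the spectral theorem, $N_j^{1/j}$ increases to a limit $\varrho\in[\lambda_1,K_1]$. For even $j$, (10) also gives
$$\sigma M^{j+1}\sigma\ge\lambda_1\langle\sigma,M^j\sigma\rangle=\lambda_1N_{j/2}^2.$$

Let $x_j$ be the projection of $S_j(Y)\sigma$ onto $\mathcal B$. The norm bound on $\mathcal B^\perp$ gives $\|x_j-S_j(Y)\sigma\|_2\le j+1$. With (13), this yields
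$$\|Mx_j-M^{j+1}\sigma\|_2\le K_1(j+1),\qquad \frac{\lambda_1^{j+1}}{K_1}-(j+1)\le\|x_j\|_2\le(j+1)^2\varrho^j.$$
Take $x=x_j/\|x_j\|_2$. Since $N_{j/2}^2/\varrho^j=e^{-o(j)}$, we can choose a rational $s=e^{-o(j)}$ in $(0,1/2]$ with
$$s\le\frac{\lambda_1N_{j/2}^2}{(j+1)^2\varrho^j}.$$
Then $\|(s-\sigma Mx)_+\|_2=O(j\lambda_1^{-j})$. Because $\lambda_1>1$, this is less than $s^\Delta$ for large even $j$. ∎

#### 4.3.4 Completing the proof

Fix a small rational $\theta>0$, and then a large $\Delta$. By Lemma 6 and density, there are a basic expression $x$ and a rational $s\le1/2$ with
$$\|(s-\sigma Mx)_+\|_2+\big|\|x\|_2-1\big|<s^\Delta.$$

Run the iteration of Section 4.3.1 for $(x,s)$. By the properties of $\psi$, we have $s_T\ge\sqrt{\gamma(\lambda_1)}-\theta$ for some $T\le C_1\log(1/s)$. Here $C_1$ depends only on $\lambda_1$, $\delta$ and $\theta$.

The function $Y^3x/\tau_3$ lies in $\mathcal E$. By (7), it is within $s^\Delta$ of $h^0$. By (8) and the closure properties of $\mathcal E$,
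$$\mathrm{dist}(h^T,\mathcal E)\le C_2^T\,s^\Delta\le s^{\Delta-C_1\log C_2},$$
where $C_2$ depends only on $K_1$ and $L$. For large $\Delta$, there is therefore an expression $y$ with $\|y-h^T\|_2\le\theta^2$.

By (9) and Markov's inequality, the set $\{\sigma y\le0\}$ has measure at most $\Phi\big(2\theta-\sqrt{\gamma(\lambda_1)}\big)+\theta^2$. For small $\theta$, this is less than $r(\lambda_1)+\eta$.

Next, $\sigma Mx>0$ outside a set of measure at most $s^{2\Delta-2}$. Fejér means converge pointwise at continuity points and are bounded by $1$. So, for large $\Delta$, some $f\in\mathcal F$ satisfies $\|f(Mx)-\sigma\|_2<\eta$.

These strict inequalities pass back to the chosen outcomes for infinitely many $m$. For large $m$, the expression $y$ and the pair $(x,f)$ are among the first $m$. This contradicts the choice of the outcomes. ∎

### 4.4 Proof of Proposition 3

Fix one of the first $m$ pairs, and put $w=f(Mx)\in[-1,1]^n$. We have $\mathbb E\sin(\theta(t+\nu Z))=e^{-\theta^2\nu^2/2}\sin(\theta t)$. So (5) and (7) give
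$$\pi(x,f)\approx w+e,$$
where, given folds 1–3, the vector $e$ has independent, bounded, centered coordinates.

It follows that $\mathbb E\|Me\|^2=O(\|M\|_F^2)=o(n)$. Also, $\pi^\top W^5\pi=o(n)$ by independence. Using (6), for each of the $m$ pairs and each of the $m$ expressions $y$,
$$\pi^\top Y^5\pi=w^\top Mw+o(n),\qquad\langle\mathrm{sign}(y),\pi\rangle=\langle\mathrm{sign}(y),w\rangle+o(n).$$

The pair in (ii) has $w^\top Mw\ge\sigma^\top M\sigma-2K_1\eta n-o(n)$. Hence the same holds for the vector $\widehat w$ belonging to $\widehat\pi$. On the other hand,
$$\sigma^\top M\sigma-\widehat w^\top M\widehat w=\sum_{u,v}|M_{uv}|(1-\sigma_u\widehat w_u\sigma_v\widehat w_v)\ge\lambda_1n\Big(1-\frac{\langle\sigma,\widehat w\rangle^2}{n^2}\Big).$$
Therefore $\min_\pm\|\widehat w\mp\sigma\|_1=n-|\langle\sigma,\widehat w\rangle|\le2K_1\eta n+o(n)$.

So Step 5 estimates every overlap $|\langle\mathrm{sign}(y),\sigma\rangle|$ to within $2K_1\eta n+o(n)$. Its output has error at most $2K_1\eta+o(1)$ above the best in the list. Together with (i), this proves the proposition. ∎

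### 4.5 Proof of Proposition 4

In this proof, constants may depend on $\lambda$ and $\varepsilon$. The bound on $|V|$ holds by construction.

**Decomposing the fold.** Write $A^0$ as the union of two independent graphs. The first has edge probabilities $\varepsilon\min\{P_{uv},p\}$. The second, $L$, has probabilities $\varepsilon(P_{uv}-p)_+/(1-\varepsilon p)$.

Given $L$, we have $Y^0=M^0+W^0$ with $M^0=\mathbb E[Y^0\mid L]$. The entries of $W^0$ have variance at most $2/(\varepsilon n)$. Both matrices have entries $O(d^{-1/2})$, and for $u\ne v$,
$$\sigma_u\sigma_vM^0_{uv}\ge\frac{\lambda_n}n+\frac{L_{uv}}{2\varepsilon\sqrt d}.$$
By Lemma 1(b), Proposition 1 applies, with the diagonal absorbed into $E$. It gives
$$\|M^0_\Gamma\|_1\le2\sum_{u\in V_0}\rho_u\le Ct_in,\qquad\sum_{u,v\in U}(1-\sigma_u\sigma_vX''_{uv})\le\frac{Cn^2}{\sqrt{t_{i+1}}}.\tag{14}$$

**A norm bound on $V$.** The set $\Gamma$ is a union of three rectangles. So (14) and Lemma 1(b) give $\|Y^0_\Gamma\|_G\le Ct_in$. By SDP duality, $\operatorname{Tr}D\le Ct_in$. The entries of $D$ are nonnegative, so $D_{uu}\le Ct_i$ on $V$. For $x\in[0,1]^V$,
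$$x^\top|M^0_\Gamma|x=(\sigma x)^\top(Y^0_\Gamma-W^0_\Gamma)(\sigma x)\le Ct_i\|x\|^2+o(n).$$
Polarization, as in Appendix A.1, gives $x^\top|M^0_\Gamma|y\le Ct_i\|x\|\|y\|+o(n)$.

We transfer this to $\bar M=(P-\bar pJ)/\sqrt d$. By the Chernoff bound and a union bound, w.h.p. all node sets $I,I'$ satisfy
$$\mathbf 1_I^\top(\mathbb EL)\mathbf 1_{I'}\le2\cdot\mathbf 1_I^\top L\mathbf 1_{I'}+Cn.$$
On cross-cluster pairs, $M^0=\bar M$. Hence $\mathbf 1_I^\top|\bar M|\mathbf 1_{I'}\le4\cdot\mathbf 1_I^\top|M^0|\mathbf 1_{I'}+o(n)$. Integrating over level sets, we obtain
$$x^\top|\bar M_\Gamma|y\le Ct_i\|x\|\|y\|+o(n)\qquad\text{for all }x,y\in[0,1]^V.\tag{15}$$

**Regularity of $A'$.** Given $A^0$, the edges of $A'$ are independent. On $\Gamma$ their probabilities are
$$P'_{uv}=(1-A^0_{uv})\frac{(1-\varepsilon)P_{uv}}{1-\varepsilon P_{uv}}.$$
Let $\bar p'=(1-\varepsilon)\bar p$, $d'=|V|\bar p'$ and $M'=(P'-\bar p'J)/\sqrt{d'}$. Put $\lambda''=\lambda_n\sqrt{(1-\varepsilon)|V|/n}$, which is at least $\lambda'$ for large $n$. There are three kinds of pairs.

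- *Pairs in $\Gamma$ with $A^0_{uv}=1$.* The bound on $\|Y^0_\Gamma\|_G$ shows that there are $O(nd)$ of them. Each has $|M'_{uv}|=O(\sqrt d/n)$. They contribute $O(d^{3/2})=o(n)$ to (R1) and (R2).
- *Other pairs in $\Gamma$.* Here $\sigma_u\sigma_vM'_{uv}\ge\lambda''/|V|-O(\bar p^2/\sqrt d)$ and $|M'_{uv}|\le C|\bar M_{uv}|+O(\bar p^2/\sqrt d)$. The error terms again sum to $O(d^{3/2})$, and (15) controls the rest.
- *Pairs inside $U$.* Here $M'_{uv}=\lambda''X''_{uv}/|V|$. They contribute at most $C\|x\|\|y\|$ to (R2). By (14), they contribute at most $Cn/\sqrt{t_{i+1}}$ to (R1).

Adding these contributions proves (R1) and (R2). The conditions on $d'$ follow from (3). ∎

## 5 Proof of Theorem 2

The upper bound follows from Theorem 1 when $\lambda>1$. When $\lambda\le1$ it is trivial, since $r(\lambda)=1/2$.

For the lower bound we use the following theorem of Mossel and Xu [MX16]. Let the labels be independent and uniform. Let the edge probability be $b/n$ across clusters, and $(b+\mu\sqrt b)/n$ and $(b+\nu\sqrt b)/n$ inside the $+$ and $-$ clusters. Suppose $\mu\ne\nu$ are fixed, $b\to\infty$ and $b=n^{o(1)}$. Then the minimum expected misclassified fraction tends to $\Phi(-\sqrt{v^*})$, where $v^*$ is the unique solution of
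$$v=\frac{(\mu-\nu)^2}{16}+\frac{(\mu+\nu)^2}{16}\psi(v).\tag{16}$$

Fix $\delta\in(0,1)$, and take $b=nq/(1-\delta)$ and $\mu>\nu>2\lambda/\sqrt{1-\delta}$. Keep each edge with probability $1-\delta$. For large $n$, the resulting graph $A$ follows Model 1. Let $\widehat\sigma(A)$ be any estimator.

We fix its global sign using the discarded edges. Let $\deg'$ denote degree in the discarded graph. Given $A$ and $\sigma$ these edges are independent, and computing the mean and variance gives
$$\sum_u\widehat\sigma_u\Big(\deg'(u)-\delta b-\frac{\delta(\mu+\nu)\sqrt b}4\Big)=\frac{\delta(\mu-\nu)\sqrt b}4\langle\widehat\sigma,\sigma\rangle+o(n).$$
Multiply $\widehat\sigma$ by the sign of the left side. The result misclassifies an expected fraction $\mathbb E\,\mathrm{err}(\widehat\sigma,\sigma)+o(1)$ of the nodes, with no sign ambiguity. So the minimax error is at least $\Phi(-\sqrt{v^*})-o(1)$.

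Finally, let $\delta\to0$ and $\mu,\nu\to2\lambda$. By (16), every limit point of $v^*$ solves $v=\lambda^2\psi(v)$, and so is at most $\gamma(\lambda)$. ∎

## Appendix A. Technical lemmas

### A.1 Proof of Lemma 1

Part (a) is Bernstein's inequality with a union bound, followed by Grothendieck's inequality.

For (b), we first show that
$$\mathbb E\sup_{x\in[-1,1]^n}\big(|x^\top Wx|-2\tau\|x\|^2\big)=o(n).\tag{17}$$
Round the coordinates of $x$ independently and without bias to the grid of step $1/k$. In expectation this preserves $x^\top Wx$ and increases $\|x\|^2$ by at most $n/k^2$. So we may restrict to grid vectors at a cost of $O(n/k^2)$.

Define
$$\Psi(W)=\alpha^{-1}\log\sum_{x,\pm}\exp\big(\alpha(\pm x^\top Wx-2\tau\|x\|^2)\big),$$
where $x$ ranges over the grid. This is within $O(n\log(3k)/\alpha)$ of the grid maximum, and its third derivative in each entry is $O(\alpha^2)$. Since $\sum_{u,v}\mathbb E|W_{uv}|^3=o(n)$, replacing the entries one at a time by Gaussians of the same variance changes $\mathbb E\Psi$ by $o(n)$.

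For the Gaussian matrix $G$, the supremum is at most $n(\|G\|_{\rm op}-2\tau)_+$. By convexity, its expectation only increases if we add independent noise to make $G$ a GOE matrix of off-diagonal variance $\tau^2/n$. It is then $o(n)$. Letting $\alpha\to\infty$ and then $k\to\infty$ proves (17). The supremum is nonnegative, so it is also $o(n)$ in probability.

For $X\in\mathcal X_\le$, take $x\sim N(0,X)$ and $x'=[x]_B$. Then
$$X-\mathbb Ex'x'^\top=\mathbb E(x-x')x^\top+\mathbb Ex'(x-x')^\top.$$
The inner product of this matrix with $W$ is at most $2\epsilon_B\|W\|_G$ in absolute value, where $\epsilon_B^2=\mathbb E(Z-[Z]_B)^2$. By (a), $\|W\|_G=O(n)$. Apply (17) to $x'/B$ and let $B\to\infty$ slowly. This gives the first bound in (b).

The second bound follows by polarization. Apply the first bound to the rescaled Gram matrices of $\theta a_u\pm b_u/\theta$. This bounds the bilinear form by
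$$\tau\Big(\theta^2\sum_u\|a_u\|^2+\theta^{-2}\sum_u\|b_u\|^2\Big)+o(n),$$
uniformly over $\theta\in[1/R,R]$. Optimize over $\theta$, and let $R\to\infty$ slowly. ∎

### A.2 Proof of Lemma 2

The Gaussian width of the set is $B\,\mathbb E\|Q^\top z\|_1\le B\sqrt n\|Q\|_F$. By Sudakov's inequality, a maximal $\theta\sqrt n$-separated subset has log-cardinality at most $CB^2\|Q\|_F^2/\theta^2$. Let $\theta\to0$ slowly. ∎

### A.3 Proof of Lemma 3

Treat each pair $\{u,v\}$ independently, and reveal the folds in order. Given the past, couple the state of the pair in $A^i$ maximally with its state in a fresh Erdős–Rényi graph $B^i$ of density $\delta_i\bar p$. Then $B^i$ is independent of the past.

The two states disagree with probability
$$O\big(|P_{uv}-\bar p|+P_{uv}^2+\bar p^2\big)=O\big(|P_{uv}-\bar p|+\bar p^2\big).$$
By (R2), these probabilities sum to $O(n\sqrt d+d^2)$. With $W^i$ built from $B^i$,
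$$E^i=(\sqrt{\delta_1}\bar M-M)+\frac{\sqrt{\delta_1}}{\delta_i\sqrt d}\big[(A^i-B^i)-\mathbb E(A^i-B^i)\big].$$
The first term has $\ell_1$ norm $o(n)$ by (R1). The second has total variance $O(n/\sqrt d+d)=o(n)$, so its $\|\cdot\|_G$ norm is $o(n)$ by Lemma 1(a).

For (7), note that $\|E^ix\|_1=o(n)$. Given the past, the coordinates of $W^ix$ are independent, because $W^i$ is directed. Each is a sum of independent centered terms of size $O(d^{-1/2})$, with total variance $\tau_i^2\|x\|^2/n+o(1)$. By the central limit theorem, each is within Wasserstein distance $o(1)$ of the corresponding Gaussian, uniformly. Coupling the coordinates separately produces $z$. ∎

### A.4 Proof of Lemma 4

Let $d_1=\delta_1d$. Write $W=(B-d_1J/n)/\sqrt{d_1}$, where $B\sim G(n,d_1/n)$.

Consider a Galton–Watson tree with $\mathrm{Poisson}(d_1)$ offspring, whose non-root nodes carry independent uniform marks in $[n]$. At time $0$, a node with mark $v$ sends an independent copy of $y_v^0$. At time $t\ge1$, it sends $F_t(\mu_v^t+\zeta^t)$, where its field is defined by
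$$\zeta^{t+1}=d_1^{-1/2}\sum_{\text{children}}(\text{message at time }t)-\sqrt{d_1}\,c_t.$$
Here $c_t$ is the mean message at time $t$.

The field is a centered compound Poisson variable with jumps $O(d_1^{-1/2})$. Its variance is the second moment of a message. By induction and the central limit theorem, $\zeta^t$ is asymptotically $N(0,\nu_t^2)$.

Run the same recursion on $B$. The message $y^t_{v\to u}$ uses the field $z^t_{v\to u}$ formed from the neighbors of $v$ other than $u$, and $z^t_u$ uses all neighbors of $u$. Since $d=n^{o(1)}$, the neighborhoods of radius $T+1$ of two given nodes couple with independent trees, except with probability $n^{-1+o(1)}$. This proves (b).

The same coupling and Chebyshev's inequality give $\frac1n\sum_vy_v^t=c_t+O(n^{-1/2+o(1)})$ in $L^2$. So the centering term in $Wy^t$ is $\sqrt{d_1}\,c_t+o(1)$. This proves (a) for $t=0$.

For $t\ge1$ and an edge $uv$, Taylor expansion gives
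$$y_v^t=y^t_{v\to u}+d_1^{-1/2}F_t'(\mu_v^t+z^t_{v\to u})\,y_u^{t-1}+O(1/d_1).$$
Sum over the neighbors $v$ of $u$ and divide by $\sqrt{d_1}$. By the tree coupling,
$$d_1^{-1}\sum_{v\sim u}F_t'(\mu_v^t+z^t_{v\to u})=b_t+o(1)\quad\text{in }L^1.$$
The remainder has mean $O(d_1^{-1/2})$. This proves (a).

For (c), let $e$ be $y^t$ minus the stated mean vector. It is bounded, and $\mathbb Ee_ve_w=o(1)$ uniformly over $v\ne w$, by (b) or, when $t=0$, by independence. Therefore
$$\mathbb E\|Me\|_1\le\sum_u\Big(C\sum_vM_{uv}^2+o(1)\big(\textstyle\sum_v|M_{uv}|\big)^2\Big)^{1/2}\le C\sqrt n\|M\|_F+o(1)\|M\|_1=o(n).\qquad∎$$

### A.5 Proof of Lemma 5

Order the pairs, and let $p_1=\delta_1\bar p$. Let $a_e$ be the probability that pair $e$ is an edge of the graph underlying $W^1$, given $\Xi$ and the earlier pairs. Couple this indicator maximally with a $\mathrm{Bern}(p_1)$ variable. The new variables are i.i.d. and independent of $\Xi$, and they define $W'$.

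Let $k_e=\mathrm{KL}(\mathrm{Bern}(a_e)\,\|\,\mathrm{Bern}(p_1))$. By the chain rule, $\sum_e\mathbb Ek_e=I(\Xi;W^1)=o(n)$. The inequality $k_e\ge(a_e-p_1)^2/(2\max\{a_e,p_1\})$ gives
$$|a_e-p_1|\le\sqrt{2p_1k_e}+2k_e.$$
By Cauchy–Schwarz, the expected number of disagreements is $o(n\sqrt d)$. Each contributes $O(d^{-1/2})$ to $\|W^1-W'\|_1$. ∎
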